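# A LOWER BOUND ON THE BRANCHING NEEDED TO COMPRESS THE ABAFFIAN OF A FULL ROW RANK SYSTEM OF NULLITY AT LEAST TWO

Claude

*Autonomous unpublished manuscript*

The rank two ABS-type method of Amini, Mahdavi-Amiri and Peyghami compresses the Abaffian by means of a pivot search. We ask how much of this branching can be removed. Suppose that a deterministic exact method produces an Abaffian with $n-m+q$ rows for every real $m\times n$ matrix of full row rank, using $N$ branches on each of which its output is continuous. For $n=m+1$ one can have $N=1$ and $q=0$. We prove that, uniformly for all $n\ge m+2$,
$$N(q+1)\ \ge\ (1-o(1))\,\frac{\log m}{\log\log m}\qquad(m\to\infty).$$
For $n-m\ge m^2$ we obtain $N(q+1)>m/2$, which is optimal within a factor of two. For small nullity a gap remains.

## 1. INTRODUCTION

An ABS method [1] solves a system
$$Ax=b,\qquad A\in\mathbb R^{m\times n},\quad \operatorname{rank}A=m,\tag{1.1}$$
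while maintaining a matrix $H$, the Abaffian, which annihilates the equations already treated. At termination the rows of $H$ span the null space of $A$, whose dimension is $d=n-m$. Huang's method keeps $n$ rows and needs no pivoting. Amini, Mahdavi-Amiri and Peyghami [3] treat two equations per step and delete two rows of $H$, which they select by searching among $2\times2$ minors. Their operation count improves on Huang's when $m$ is close to $n$.

It is natural to try to replace the search by a bounded number of alternative formulas, keeping a few spare rows if necessary. For $d=1$, Cramer's rule does this with one formula. We show that no bound independent of $m$ is possible for $d\ge2$, even for systems only two equations short of being square.

Coleman and Sorensen [8] observed that standard null space bases are discontinuous, and Byrd and Schnabel [7] showed that in general no continuous basis exists. A single nowhere zero continuous null vector exists only if $d=1$, or $m=1$ and $n$ is even, or $(m,n)=(2,7),(3,8)$; see Whitehead [18], and Gant [10] for recent algebraic analogues. These results exclude one formula. Our main step shows that, for fixed even $d$, any fixed number of continuous null vectors have a common zero once $n$ exceeds an explicit bound. We know of no earlier bound that grows with $n$ at fixed nullity.

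The use of topology to count branches is due to Smale [17]. The qualitative phenomenon behind our main step is the scarcity of maps from spaces such as the infinite orthogonal group to finite complexes, found by Miller [16] and McGibbon [15]. We use a related calculation from [2] to obtain a rate.

Section 2 defines compression rules. Section 3 treats the case in which $m$ is close to $n$, and Section 4 treats large nullity. Section 5 combines the two bounds.

## 2. COMPRESSION RULES AND NULL VECTORS

Fix $m\ge1$ and $d=n-m\ge1$. An *$(N,q)$-rule* consists of sets $S_1,\dots,S_N$ covering the real $m\times n$ matrices of rank $m$, and continuous maps
$$H^{(i)}:S_i\to\mathbb R^{(d+q)\times n},\qquad \ker H^{(i)}(A)=\operatorname{range}A^T.\tag{2.1}$$
Thus $N$ counts branches and $q$ counts spare rows. The sets $S_i$ are arbitrary. A program made of continuous operations and arbitrary tests gives a rule, with one set for each path through the program. It may read all of $A$ before making any decision.

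The orthogonal projector $\Pi(A)$ onto $\ker A$, which is Huang's Abaffian, gives a $(1,m)$-rule. For $d=1$, the row of signed maximal minors gives a $(1,0)$-rule. Algorithm 2 of [3], with its other data and choices fixed and followed by the final rank one update, gives a rule with $q=1$. One more deletion gives $q=0$.

A *continuous null vector* is a continuous map $A\mapsto v(A)\in\ker A$. It is allowed to vanish.

**LEMMA 1.** *Suppose that there is an $(N,q)$-rule for $m\times n$ matrices. Then:*

(i) *there is one whose sets are open;*

(ii) *there are $N(q+1)$ continuous null vectors with no common zero;*

(iii) *if $d\ge2$, there is an $(N,q+1)$-rule for $(m+1)\times n$ matrices;*

(iv) *for $1\le k\le m$, there is an $(N,q)$-rule for $k\times(d+k)$ matrices.*

PROOF: (i) Consider one branch $(S,H)$. Replacing $H$ by $H(H^TH+I-\Pi)^{-1/2}$, we may assume that $H^TH=\Pi$. For each $A\in S$, choose $r_A>0$ so that
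$$\|\Pi(B)-\Pi(A)\|<\tfrac14\quad\text{if }\|B-A\|<r_A,$$
$$\|H(A')-H(A)\|<\tfrac14\quad\text{if }A'\in S,\ \|A'-A\|<2r_A.$$
On the union of the balls of radii $r_A$, take a locally finite subordinate partition of unity $\varphi_A$, and put
$$\widehat H(B)=\sum_A\varphi_A(B)H(A)\Pi(B).$$
Among the $A$ with $\varphi_A(B)>0$, take one with largest $r_A$. The others lie within $2r_A$ of it, so $\|\widehat H(B)-H(A)\|<1/2$. Hence $\widehat H(B)$ has rank at least $d$. Since it factors through $\Pi(B)$, it satisfies (2.1).

(ii) The first $q+1$ rows of $H^{(i)}$ cannot all vanish, because only $d-1$ rows remain. Multiply these rows by a partition of unity subordinate to the open cover in (i), and extend them by zero.

(iii) Apply the rule to the first $m$ equations, and multiply on the right by the projector for all $m+1$ equations.

(iv) Apply the rule to $\operatorname{diag}(A,I_{m-k})$ and delete the last $m-k$ columns, which are zero. ∎

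## 3. COMPRESSION WHEN $m$ IS CLOSE TO $n$

In this section $p$ is an odd prime, cohomology has coefficients in $\mathbb F_p$, and $\mathcal A$ is the Steenrod algebra. For an $\mathcal A$-module $Y$, write
$$\operatorname{Ext}^\sigma_\tau(Y)=\operatorname{Ext}^\sigma_{\mathcal A}(\Sigma^\tau\mathbb F_p,Y).$$
In the Adams spectral sequence for the stable cohomotopy of $X$, the group $\operatorname{Ext}^\sigma_\tau(H^*X)$ has filtration $\sigma$ and cohomotopy degree $\tau+\sigma$. A map that factors through $j$ successive maps, each zero in cohomology, has Adams filtration at least $j$.

Null vectors with no common zero will force a certain Euler class to have high filtration. A direct calculation will show that its filtration is low. We use two published results.

**(F1)** *For $r\ge1$ there is a tower $S^{2r+1}=F_0\leftarrow F_1\leftarrow\cdots$ of simply connected spaces of finite type, in which $F_{i+1}$ is the homotopy fibre of a map $k_i:F_i\to K_i$, such that:*

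- *$K_i$ is a finite product of spaces $K(\mathbb Z/p,j)$ with $j\le2rp^i+1$;*
- *$k_i^*$ is onto;*
- *the algebra $H^*F_{i+1}$ is generated by the image of the natural map $H^{*+1}(K_i,F_i)\to\widetilde H^*F_{i+1}$.*

This is the minimal Massey–Peterson tower [14]; see [4, 11] for odd primes. The bound on $j$ comes from the lambda algebra description of its $E_2$-term [6]. An admissible monomial of length $i$ for $S^{2r+1}$ has successive indices at most $r,rp,\dots,rp^{i-1}$, and an index $a$ contributes at most $2a(p-1)$ to the stem.

**(F2)** *For every elementary abelian $p$-group $G$, one has $\operatorname{Ext}^\sigma_\tau(H^*BG)=0$ for all $\sigma$ and all $\tau>0$.*

This is contained in the calculation of these groups by Adams, Gunawardena and Miller [2].

If $\zeta$ is a stably trivialised bundle of rank $a$ over $X$, its Euler class $e(\zeta)$ is the stable map $X_+\to X^\zeta\to S^a$ given by the zero section and the trivialisation. Euler classes multiply under direct sums.

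**LEMMA 2.** *Let $X$ be a simply connected CW complex of finite type, and let $\zeta$ be a stably trivialised bundle of rank $2r\ge2$ over $X$. Suppose that $n>2rp^s$ and that $\zeta$ has a nowhere zero section over the $(n-1)$-skeleton $X'$. Then $e(\zeta)$ has Adams filtration at least $s+1$.*

PROOF: We construct fibrations $E_i\to X$ with fibre $F_i$ and with a base section, such that $H^*E_i\to H^*F_i$ is onto. Let $E_0$ be the fibrewise one-point compactification of $\zeta\oplus\mathbb R$, with the section at infinity. The Thom class gives the required surjectivity.

Given $E_i$, extend the components of $k_i$ to classes on $E_i$ that vanish on the section. They define a map $\kappa_i:(E_i,X)\to(K_i,*)$. Let $E_{i+1}$ be the pullback of the path fibration $PK_i\to K_i$, with the section given by constant paths. By the Leray–Hirsch theorem, $H^*E_i$ is free over $H^*X$, and
$$H^*(X\times K_i)\longrightarrow H^*E_i\tag{3.1}$$
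is onto. Since $\kappa_i$ is null-homotopic on $E_{i+1}$, it follows that
$$H^*(E_i,X)\longrightarrow H^*(E_{i+1},X)\quad\text{is zero.}\tag{3.2}$$

The surjection (3.1) splits over $H^*X$. Its kernel $H^*(X\times K_i,E_i)$ therefore restricts onto $\ker k_i^*=H^*(K_i,F_i)$. On fibres, the map
$$H^{*+1}(X\times K_i,E_i)\to H^{*+1}(X\times PK_i,E_{i+1})\cong H^*(E_{i+1},X)$$
restricts to the map in (F1). Thus the algebra generators of $H^*F_{i+1}$ extend to $E_{i+1}$, which completes the induction.

The zero section of $\zeta$ gives a map $g_0:Z=X\times S^1\to E_0$ over $X$. Using the nowhere zero section and homotopy extension, deform $g_0$ until it agrees with the base section on
$$Z'=(X\times *)\cup(X'\times S^1).$$
All cells of $Z/Z'$ other than the base point have dimension at least $n+1$. For $i\le s$, every map $Z/Z'\to K_i$ is therefore null-homotopic. Hence $g_0$ lifts successively to $E_1,\dots,E_{s+1}$, always agreeing with the base section on $Z'$. The suspension of $e(\zeta)$ now factors as
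$$\Sigma X_+\to E_{s+1}/X\to\cdots\to E_0/X=\Sigma X^\zeta\to S^{2r+1},$$
and (3.2) proves the lemma. ∎

For the rest of this section, let $d\ge2$ be even. The $(n-d)\times n$ matrices with orthonormal rows form the manifold $SO(n)/SO(d)$. Its union over $n$ is $V=SO/SO(d)$. The null spaces form a stably trivial bundle $\xi$ of rank $d$ over $V$.

We recall the cohomology of these spaces [5, 13]. Put $R=H^*\mathbb{CP}^\infty=\mathbb F_p[x]$. The algebra $H^*(SU/SU(d))$ is exterior on primitive generators, which span an $\mathcal A$-module $\Sigma x^dR$. Under complexification, the primitive of $H^*SU$ corresponding to $\Sigma x^{2j-1}$ restricts to an exterior generator $y_j\in H^{4j-1}SO$, and those with even exponents restrict to zero. Let
$$M_0=\operatorname{span}\{y_j:j\ge1\},\qquad M=\operatorname{span}\{y_j:2j>d\},\qquad W=M_0/M.$$
Then $M_0$ is a direct summand of $\Sigma R$, since $p-1$ is even. The module $W$ is finite, with top degree $2d-1$. Moreover,
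$$H^*V=\Lambda(M)\oplus\chi\Lambda(M),\tag{3.3}$$
where $\chi\in H^dV$ is the cohomology Euler class of $\xi$. Steenrod operations of positive degree annihilate $\chi$, because it comes from $e(\xi)$.

**LEMMA 3.** *For every $s\ge1$, there is a simply connected subcomplex $X\subset V$ of finite type whose $(n-1)$-skeleton lies in $SO(n)/SO(d)$ for all $n>d$, and whose cohomology is the following quotient of (3.3):*
$$H^*X=\bigoplus_{j\le s}\Lambda^jM\ \oplus\bigoplus_{j\le s-1}\chi\Lambda^jM.\tag{3.4}$$

PROOF: We use the standard cells of $V$, given by products of reflections [12, §3.D]. They are $e^{i_1}\cdots e^{i_l}$ with $i_1>\cdots>i_l\ge d$, and those with $i_1<n$ make up $SO(n)/SO(d)$. The boundary is given by the Leibniz rule, with $\partial e^{2j}=2e^{2j-1}$ and $\partial e^{2j-1}=0$. Products with a repeated index, or an index below $d$, are zero.

The cellular complex is thus graded by the length $l$. It is the tensor product of the complexes spanned by $\{1,e^d\}$ and by
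$$\{1,\ e^{2j-1},\ e^{2j},\ z_j=e^{2j}e^{2j-1}\},\qquad 2j>d.$$
Let $X$ be the subcomplex of cells of length at most $2s$. It has no $1$-cells. Its mod $p$ homology injects into $H_*V$. A basis consists of the products of at most $s$ distinct $z_j$, and the products of at most $s-1$ distinct $z_j$ with $e^d$.

The same description applies to $SO$ itself. There the cells of length at most two have reduced homology only in odd degrees, so each $z_j\in H_*SO$ is primitive. The action $\mu:SO\times V\to V$ satisfies
$$\mu^*y_j=y_j\otimes1+1\otimes y_j,\qquad \mu^*\chi=1\otimes\chi.$$
Thus $z_j$ acts on (3.3) as a derivation that kills $\chi$ and lowers exterior length by one. It follows that $\Lambda^jM$ for $j>s$, and $\chi\Lambda^jM$ for $j\ge s$, vanish on $H_*X$. Comparing dimensions in each degree gives (3.4). ∎

**LEMMA 4.** *If $\operatorname{Ext}^\sigma_\tau(M_0^{\otimes a}\otimes W^{\otimes i})\ne0$, then $\tau\le(2d-1)i+a+\sigma$.*

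PROOF: Splice the exact sequences
$$0\to R\to H^*B(\mathbb Z/p)\to\Sigma R\to0$$
and take the $a$-fold tensor power. This gives a right resolution of $R^{\otimes a}$ whose term in position $l$ is a finite sum of copies of $\Sigma^lH^*B((\mathbb Z/p)^a)$. By (F2), $\operatorname{Ext}^\sigma_\tau(R^{\otimes a})=0$ for $\tau>\sigma$. Now $M_0^{\otimes a}$ is a summand of $\Sigma^aR^{\otimes a}$, and $W^{\otimes i}$ has a finite filtration with quotients $\Sigma^w\mathbb F_p$, $w\le(2d-1)i$. The assertion follows. ∎

**LEMMA 5.** *If $1\le s<p$, then the Euler class of $\xi^{\oplus2s}$ on the complex $X$ of Lemma 3 has Adams filtration exactly $s$.*

PROOF: We first identify the class of $e(\xi\oplus\xi)$. The bundle $\xi\oplus\xi=\xi\otimes\mathbb C$ is pulled back from the complex null space bundle over $SU/SU(d)$, whose sphere bundle is $SU/SU(d-1)$. The Gysin sequence of the latter is short exact. Its Euler class is therefore represented in $\operatorname{Ext}^1$ by this sequence, pulled back along the Thom class. The primitive generators give the subextension
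$$0\to\Sigma x^dR\to\Sigma x^{d-1}R\to\Sigma^{2d-1}\mathbb F_p\to0.$$
Consequently $e(\xi\oplus\xi)$ is represented, up to a nonzero scalar, by the image in $\operatorname{Ext}^1_{2d-1}(H^*X)$ of
$$\varepsilon=\partial w\in\operatorname{Ext}^1_{2d-1}(M).$$
Here $w:\Sigma^{2d-1}\mathbb F_p\to W$ is the top class, and $\partial$ is the connecting map of $0\to M\to M_0\to W\to0$. The Euler class of $\xi^{\oplus2s}$ is represented by a nonzero multiple of $\varepsilon^s$.

Next we show that $\varepsilon^s\ne0$. Tensor powers of $M_0\to W$ give exact sequences
$$0\to M^{\otimes j}\to C^0\to\cdots\to C^j=W^{\otimes j}\to0,\tag{3.5}$$
where $C^i$ is a sum of copies of $M_0^{\otimes(j-i)}\otimes W^{\otimes i}$. For $j=s$, the iterated connecting map takes $w^{\otimes s}\ne0$ to $\pm\varepsilon^{\otimes s}$. This map is injective provided that
$$\operatorname{Ext}^{s-1-i}_{s(2d-1)}(C^i)=0,\qquad0\le i<s.$$
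These groups vanish by Lemma 4, since
$$(2d-1)i+(s-i)+(s-1-i)<s(2d-1).$$
Hence $\varepsilon^{\otimes s}\ne0$.

The class $\varepsilon$ has even total degree $2d$, so $\varepsilon^{\otimes s}$ is invariant under graded permutations of the factors. As $s<p$, multiplication identifies the invariant summand of $M^{\otimes s}$ with $\Lambda^sM$. This is a summand of (3.4), and so $\varepsilon^s\ne0$.

Finally, a differential hitting $\varepsilon^s$ would start in $\operatorname{Ext}^\sigma_\tau(H^*X)$ with
$$\sigma\le s-2,\qquad \tau+\sigma=2sd-1.\tag{3.6}$$
If $\operatorname{Ext}^\sigma_\tau(M^{\otimes j})\ne0$, then (3.5) and Lemma 4 give, for some $i\le\min(j,\sigma)$,
$$\tau\le(2d-1)i+(j-i)+(\sigma-i).$$
Hence $\tau+\sigma\le(2d-1)\sigma+j$. Every term of (3.4) is a summand of $M^{\otimes j}$ or $\Sigma^dM^{\otimes j}$ with $j\le s$. A nonzero group with $\sigma\le s-2$ therefore has
$$\tau+\sigma\le(2d-1)(s-2)+s+d=2sd-3d+2<2sd-1.$$
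Thus all the groups in (3.6) are zero, and $\varepsilon^s$ is not a boundary. ∎

We can now state the main result of this section.

**THEOREM 1.** *Let $d\ge2$ be even, let $s\ge1$, and let $p>s$ be an odd prime. If*
$$n>2sd\,p^s,$$
*then any $2s$ continuous null vectors, defined on the real $(n-d)\times n$ matrices with orthonormal rows, have a common zero.*

PROOF: Otherwise they form a nowhere zero section of $\zeta=\xi^{\oplus2s}$ over $SO(n)/SO(d)$, and hence over the $(n-1)$-skeleton of $X$. By Lemma 2 with $r=sd$, the class $e(\zeta)$ has filtration at least $s+1$ on $X$. This contradicts Lemma 5. ∎

## 4. COMPRESSION WHEN THE NULLITY IS LARGE

Theorem 1 requires $n/d$ to be large. To cover the remaining shapes we work at the prime two.

Write $P_a^b$ for the stunted real projective spectrum with cells in dimensions $a,\dots,b$, and $u_j$ for its mod 2 cohomology generators. We use the standard properties of Euler and difference classes in twisted stable cohomotopy [9, Part II, §4].

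We also use connective Morava K-theory [19]. For $t\ge1$ and $\ell=2^{t+1}-1$, this is a ring spectrum $h$ with $\pi_*h=\mathbb F_2[v]$ and $|v|=\ell-1$. There is a cofibre sequence
$$\Sigma^{\ell-1}h\xrightarrow{\ v\ }h\xrightarrow{\ \rho\ }H\mathbb F_2\xrightarrow{\ \partial\ }\Sigma^\ell h$$
in which $\rho\partial$ is Milnor's operation $Q_t$. In particular, $\rho\partial u_j=ju_{j+\ell}$.

**THEOREM 2.** *Every $(N,q)$-rule satisfies*
$$N(q+1)>m/2\qquad\text{or}\qquad4N(q+1)^2>d.$$

PROOF: Put $C=N(q+1)$ and $k=2C$, and suppose that both inequalities fail. Then $k\le m$ and $2k(q+1)\le d$. Choose $\ell=2^{t+1}-1$ with $k\le\ell<2k$, and put $\nu=d+k$.

Let $V_k$ be the manifold of $\nu\times k$ matrices $Q$ with orthonormal columns, and let $\xi$ have fibre $\ker Q^T$. By Lemma 1, $V_k$ has an open cover $U_1,\dots,U_N$ with a bundle surjection $\mathbb R^{d+q}\to\xi$ over each $U_i$.

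We first construct a stable map, which is a form of James's stable retraction [13]. Let $L$ be the tautological line bundle over $\mathbb{RP}^{k+\ell-1}$, and write its vectors as $y=(y',y'')\in\mathbb R^k\times\mathbb R^\ell$. The bundle $\operatorname{Hom}(L,\mathbb R^\nu)$ has the sections
$$s_Q(y)=Qy',\qquad s_0(y)=(y,0).$$
Both are nowhere zero over $\mathbb{RP}^{k-1}=\{y''=0\}$. By Atiyah duality, their difference class is a stable map
$$f:(V_k)_+\to P:=P_d^{\nu-1}.$$
The coboundary of the pair $(\mathbb{RP}^{k+\ell-1},\mathbb{RP}^{k-1})$ corresponds to the last map in the cofibre sequence
$$P_{d-\ell}^{\nu-1}\longrightarrow P\xrightarrow{\ \delta\ }\Sigma P_{d-\ell}^{d-1}.\tag{4.1}$$

Since $s_0$ has no zeros, $\delta f$ is, up to sign, the relative Euler class of $s_Q$. The zero set of $s_Q$ is $V_k\times\mathbb{RP}^{\ell-1}$, and $s_Q$ maps its normal bundle isomorphically onto $(\operatorname{range}Q)\otimes L$. By excision, $\delta f$ corresponds to the Euler class of the quotient $\xi\otimes L$ over $V_k\times\mathbb{RP}^{\ell-1}$.

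Over $(\mathbb{RP}^{\ell-1})^{q+1}$, the sum $L_1\oplus\cdots\oplus L_{q+1}$ embeds in $\mathbb R^{\ell(q+1)}\subset\mathbb R^{d+q}$. The surjection onto $\xi$ over $U_i$ has a kernel of dimension $q$, so it is nonzero on this sum. Hence $\bigoplus_j\xi\otimes L_j$ has a nowhere zero section over $U_i\times(\mathbb{RP}^{\ell-1})^{q+1}$.

Writing $\Delta$ for diagonal maps, we conclude that $(\delta f)^{\wedge(q+1)}\Delta$ is null on each $U_i$. A product of $N$ classes, the $i$-th of which vanishes on $U_i$, is zero. Therefore
$$(\delta f)^{\wedge C}\Delta=0\quad\text{on }V_k.\tag{4.2}$$

Next, put $x_j=f^*u_j$. Restricting the construction of $f$ to $\mathbb{RP}^{i-1}$ shows that $x_{\nu-i}$ comes from the manifold $V_i$ of $i$-frames in $\mathbb R^\nu$. Consider the fibre of $V_i\to V_{i-1}$ consisting of the frames $(e_1,\dots,e_{i-1},w)$. The value of $x_{\nu-i}$ on this sphere counts, modulo two, the pairs $(w,[y])$ with $s_Q(y)=-s_0(y)$. There is exactly one, namely $(-e_i,[e_i])$. It is transverse, since the derivative of $s_Q+s_0$ there is $dw+2\,dy$. Repeated use of the Leray–Hirsch theorem gives
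$$x_dx_{d+1}\cdots x_{\nu-1}\ne0\quad\text{in the top cohomology of }V_k.\tag{4.3}$$

Each $u_j$, $d\le j<\nu$, lifts to a class $c_j\in h^j(P)$, because $j+\ell>\dim P$. For even $j$ we make a particular choice. The class
$$\partial u_{j-\ell}\in h^j(P_{d-\ell}^{\nu-1})$$
reduces to $u_j$ and is killed by $v$. It vanishes on $P_{d-\ell}^{d-1}$ for dimensional reasons, so it is the pullback of a lift $c_j$ of $u_j$. By (4.1), $vc_j$ factors through $\delta$. There are exactly $C$ even indices $j$.

The manifold $V_k$ is stably parallelisable, so there is a stable map $S^{\dim V_k}\to(V_k)_+$ of degree one. Compose it with $\bigl(\bigwedge_jc_jf\bigr)\Delta$. By (4.3), the result is the nonzero element $1\wedge\cdots\wedge1$ of $\pi_0(h^{\wedge k})=\mathbb F_2$. Applying $v$ in the $C$ factors with even $j$, and then multiplying, gives $v^C\ne0$ in $\pi_*h$. But this composite is zero by (4.2), a contradiction. ∎

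## 5. CONSEQUENCES FOR ABS-TYPE METHODS

The two bounds together cover every nullity other than one.

**THEOREM 3.** *Let $n\ge m+2$, suppose that there is an $(N,q)$-rule for real $m\times n$ matrices of full row rank, and put $C=N(q+1)$. Then*
$$m<8C^3(2C+1)^C.\tag{5.1}$$
*Hence $C\ge(1-o(1))\log m/\log\log m$ as $m\to\infty$, uniformly in $n$. If $n-m\ge m^2$, then $C>m/2$.*

PROOF: If $C>m/2$, then (5.1) is clear. Otherwise Theorem 2 gives $d<4C^2\le m^2$, which also proves the last assertion.

Let $d'\ge2$ be the even member of $\{d,d-1\}$. By Lemma 1 (ii) and (iii), the $(n-d')\times n$ matrices have a family of at most $N(q+2)\le2C$ continuous null vectors with no common zero. By Bertrand's postulate there is an odd prime $p$ with $C<p\le2C+1$. Theorem 1 with $s=C$ now gives
$$m<n\le2Cd'p^C<8C^3(2C+1)^C.$$
Taking logarithms gives the asymptotic bound. ∎

For $d=2$ we may take $s=\lceil C/2\rceil$ in Theorem 1, which gives $n\le4s(2s+1)^s$. So we have the following result.

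**COROLLARY 1.** *Every $(N,q)$-rule for real $(n-2)\times n$ matrices satisfies*
$$N(q+1)\ge(2-o(1))\frac{\log n}{\log\log n}.$$
*In particular, this bounds from below both the number of branches needed for an Abaffian with two rows and the number of rows needed without branching.*

There is also a purely algebraic consequence.

**COROLLARY 2.** *The number of generators needed for a stably free module of rank two over a finitely generated commutative $\mathbb R$-algebra is unbounded.*

PROOF: Let $\mathcal R$ be generated by the entries of an $(n-2)\times n$ matrix $A$, subject to $AA^T=I$. The kernel $\mathcal P$ of $A:\mathcal R^n\to\mathcal R^{n-2}$ satisfies $\mathcal P\oplus\mathcal R^{n-2}\cong\mathcal R^n$. Generators of $\mathcal P$ give continuous null vectors with no common zero. By Theorem 1, their number tends to infinity with $n$. ∎

REMARK 1. Huang's method has $N(q+1)=m+1$. For $n-m\ge m^2$, Theorem 3 therefore determines the least value of $N(q+1)$ within a factor of two. For fixed $d\ge2$ we have shown that this value tends to infinity, but we have not determined its order of growth between $\log m/\log\log m$ and $m$.

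REMARK 2. The bounds count branches, so the corresponding bound on the number of binary tests along a longest path is $\log_2N$. They apply to the compressed Abaffian, and do not restrict methods that return only one solution of (1.1). They hold for updates of any rank and for any amount of arithmetic.

## REFERENCES

[1] J. Abaffy, C.G. Broyden and E. Spedicato, 'A class of direct methods for linear systems', *Numer. Math.* 45 (1984).

[2] J.F. Adams, J.H. Gunawardena and H. Miller, 'The Segal conjecture for elementary abelian $p$-groups', *Topology* 24 (1985).

[3] K. Amini, N. Mahdavi-Amiri and M.R. Peyghami, 'ABS-type methods for solving full row rank linear systems using a new rank two update', *Bull. Austral. Math. Soc.* (2004).

[4] W.D. Barcus, 'On a theorem of Massey and Peterson', *Quart. J. Math. Oxford* 19 (1968).

[5] A. Borel, 'Sur la cohomologie des espaces fibrés principaux et des espaces homogènes de groupes de Lie compacts', *Ann. of Math.* 57 (1953).

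[6] A.K. Bousfield and D.M. Kan, 'The homotopy spectral sequence of a space with coefficients in a ring', *Topology* 11 (1972).

[7] R.H. Byrd and R.B. Schnabel, 'Continuity of the null space basis and constrained optimization', *Math. Programming* 35 (1986).

[8] T.F. Coleman and D.C. Sorensen, 'A note on the computation of an orthonormal basis for the null space of a matrix', *Math. Programming* 29 (1984).

[9] M.C. Crabb and I.M. James, *Fibrewise homotopy theory* (Springer, 1998).

[10] S. Gant, 'The nonexistence of sections of Stiefel varieties and stably free modules', arXiv:2509.07263.

[11] J.R. Harper and H.R. Miller, 'Looping Massey–Peterson towers', in *Advances in homotopy theory* (Cambridge University Press, 1989).

[12] A. Hatcher, *Algebraic topology* (Cambridge University Press, 2002).

[13] I.M. James, *The topology of Stiefel manifolds* (Cambridge University Press, 1976).

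[14] W.S. Massey and F.P. Peterson, 'The mod 2 cohomology structure of certain fibre spaces', *Mem. Amer. Math. Soc.* 74 (1967).

[15] C.A. McGibbon, 'Infinite loop spaces and Neisendorfer localization', *Proc. Amer. Math. Soc.* 125 (1997).

[16] H. Miller, 'The Sullivan conjecture on maps from classifying spaces', *Ann. of Math.* 120 (1984).

[17] S. Smale, 'On the topology of algorithms, I', *J. Complexity* 3 (1987).

[18] G.W. Whitehead, 'Note on cross-sections in Stiefel manifolds', *Comment. Math. Helv.* 37 (1963).

[19] U. Würgler, 'Morava K-theories: a survey', in *Algebraic topology Poznań 1989*, Lecture Notes in Math. 1474 (Springer, 1991).
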